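\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{procedure}{Procedure}
\newcommand{\qed}{\mbox{}\hfill$\Box$}
\newcommand{\pf}{\noindent{\it Proof: }}

\title{Superlinear Kullback Proximal Algorithms with Explicit Steps:
Accelerating EM for Every Poisson Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kullback proximal point (KPP) algorithm of Chr\'etien and Hero converges
superlinearly when its relaxation parameters $\beta_k$ tend to zero. That
theorem is asymptotic, assumes strict concavity, and requires an exact
maximization at each iteration. We strengthen it for Poisson inverse problems
and for the estimation of mixture weights. With $p$ unknowns, the exact
maximization can be replaced by $O(\beta_k^{-1/2}\log(p/\beta_k))$ closed form
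updates, each costing one forward and one back projection. The resulting
iterates are monotone, and they still converge superlinearly when the maximum
likelihood estimate is positive. Moreover, for every system matrix, data set
and positive starting point, iteration $k$ brings the log-likelihood per count
within $17\beta_k$ of its maximum. Accuracy $\epsilon$ is therefore reached
with $O(\epsilon^{-1/2}\log(p/\epsilon))$ projections, with an absolute
constant. The EM algorithm needs order $\epsilon^{-1}$ projections in the worst
case.
\end{abstract}

\noindent{\bf Keywords}: {\it accelerated EM algorithm, Kullback proximal
point, superlinear convergence, non-asymptotic rates, emission tomography,
mixture models.}

\section{Introduction}

Maximum likelihood (ML) reconstruction from Poisson counts is a basic tool in
emission tomography and in photon limited imaging. The same optimization
problem gives the ML weights of a mixture with known components, and the
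log-optimal portfolio. Its standard solver is the expectation maximization (EM)
algorithm \cite{DLR,SV,Cover}. EM is explicit and monotone, and it comes with a
guarantee that ignores the conditioning of the problem: with $p$ unknowns and a
uniform start, the log-likelihood per count is within $(\log p)/k$ of its
maximum after $k$ iterations \cite{CT,Zhao}. This rate is slow, and many
accelerations have been proposed. Extrapolation and quasi-Newton schemes such
as \cite{HV,AX} are often effective, but their guarantees of speed are local.

Chr\'etien and Hero \cite{CH} embedded EM in the family of Kullback proximal
point (KPP) algorithms, in which a divergence between posterior distributions
is weighted by a relaxation parameter $\beta_k$. Their main result
\cite[Theorem 2]{CH} states that KPP converges superlinearly if
$\beta_k\to0$, provided that the likelihood is smooth, coercive and strictly
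concave and that the penalty has a positive definite Hessian. Cluster points
under weaker hypotheses were studied in \cite{CH08}, and related entropy-like
methods in \cite{Tseng}. The theorem counts exact maximizations. As $\beta_k$
decreases, these lose their closed form and approach the original ML problem,
a difficulty pointed out in \cite{Roche}. The Trust Region version in \cite{CH}
replaces them by linear systems, and its rate is again asymptotic. Thus the
theorem does not say whether KPP reaches a given accuracy with less work than
EM.

This paper shows that it does, for the Poisson model to which KPP was applied
in \cite{CH}. We compute iteration $k$ approximately, using
$O(\beta_k^{-1/2}\log(p/\beta_k))$ forward and back projections. Monotonicity
and superlinear convergence are preserved (Proposition \ref{mono} and Theorem
\ref{super}). In addition we obtain a bound that holds at every iteration and
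needs no strict concavity, uniqueness or positivity of the solution (Theorem
\ref{global}). It implies that accuracy $\epsilon$ per count costs
\[
O\bigl(\epsilon^{-1/2}\log(p/\epsilon)\bigr)
\]
projections, where the constant depends neither on the system matrix nor on
the data.

To our knowledge, the best earlier bound of this uniform kind for a method
based on projections is the $O(\epsilon^{-1}\log p)$ of EM. Bregman gradient
and Frank--Wolfe methods for this problem also have $1/k$ rates
\cite{BBT,ZF}. Nesterov's acceleration \cite{Nes} requires a Lipschitz
constant for the gradient, which here depends on the matrix and the data.
Accelerated Bregman methods can exhibit $1/k^2$ behavior on Poisson problems,
but the bound in \cite{HRX} contains a gain factor that is known only after
the run; see \cite{YTT} for recent work on such methods. No argument based on
relative smoothness alone can improve on $1/k$ \cite{DTAB}. For packing linear
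programs and for least squares with non-negative data, acceleration
independent of the matrix entries has been obtained by sequential randomized
coordinate updates \cite{AO,DLPS}. Interior point methods \cite{NN} depend
only logarithmically on $\epsilon$, but the number of linear systems in their
bounds grows as a power of the dimension.

The inner iteration we use is assembled from known parts: optimistic
exponentiated gradient steps \cite{RS}, their combination with weighted
averaging \cite{WA,Cut,JRGS}, and a lower bound on the weights as in
\cite{HW}. Exploiting the non-negativity of the matrix to avoid dependence on
its entries goes back to work on positive linear programs \cite{LN,Young}. The
new element is the analysis in Lemmas \ref{curv}--\ref{reg}. It shows that the
scaled gradient stays bounded above along the run, and that this one-sided
bound can replace the Lipschitz constant.

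The paper is arranged as follows. Section \ref{back} recalls the Poisson model
and the KPP recursion. Section \ref{inner} presents an explicit procedure for
the proximal step and bounds its error. Section \ref{conv} establishes
monotonicity, the global bound and superlinear convergence of the resulting KPP
algorithm. Section \ref{comp} compares it with EM.

\section{Background}
\label{back}

Products, quotients, exponentials, maxima and inequalities between vectors are
taken componentwise. We write $|\theta|=\sum_i\theta_i$, and $\|\cdot\|$ is the
Euclidean norm.

\subsection{The Poisson inverse problem}

Let the counts $N_j$ be independent Poisson variables with means
$(B\lambda)_j$, where $B\ge0$ is known and $\lambda\ge0$ is unknown. Put
$N=\sum_jN_j>0$ and $\sigma_i=\sum_jB_{ji}$. A pixel seen by no detector with a
positive count can be set to zero and removed. Let
$\theta_i=\sigma_i\lambda_i/N$, $P_{ji}=B_{ji}/\sigma_i$ and $y_j=N_j/N$, and
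keep only the rows with $y_j>0$. Up to an additive constant, the log-likelihood
is $N$ times
\begin{equation}
l_y(\theta)=\sum_j y_j\log(P\theta)_j-|\theta|,\qquad \theta\in\mathbb R_+^p.
\label{lik}
\end{equation}
We call a function of the form (\ref{lik}) a {\it Poisson objective} whenever
$P\geq0$ has no zero row or column, $y>0$ and $|y|=1$. No normalization of $P$
is assumed below.

Such a function is concave and has compact upper level sets, so it attains its
maximum $l_y^*$. Since
\begin{equation}
l_y(\theta/|\theta|)-l_y(\theta)=|\theta|-1-\log|\theta|\ge0,
\label{scale}
\end{equation}
every maximizer satisfies $|\theta|=1$. Hence (\ref{lik}) also covers the
estimation of mixture weights. Define
\[
R_i(\theta)=\sum_j\frac{y_jP_{ji}}{(P\theta)_j},\qquad
M(\theta)=\theta\,R(\theta).
\]
Then $\nabla l_y=R-1$ and $|M(\theta)|=1$. The map $M$ is the EM iteration, and
$l_y(M(\theta))\ge l_y(\theta)$ \cite{DLR,SV}. Evaluating $R$ takes one product
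with $P$ and one with $P^{\sf T}$. We call this a {\it projection pair} and use
it as the unit of work.

\subsection{The KPP recursion}

A count in detector $j$ comes from pixel $i$ with posterior probability
$w_{ji}(\theta)=P_{ji}\theta_i/(P\theta)_j$. For $\theta,\bar\theta>0$, the
penalty of \cite{CH}, divided by $N$, is
\[
I_y(\bar\theta,\theta)=\sum_jy_j\sum_{i:P_{ji}>0}w_{ji}(\bar\theta)
\log\frac{w_{ji}(\bar\theta)}{w_{ji}(\theta)}\ \ge 0,
\]
and the exact KPP recursion is
\begin{equation}
\theta^{k+1}={\rm argmax}_{\theta}\,
\bigl\{l_y(\theta)-\beta_kI_y(\theta^k,\theta)\bigr\}.
\label{kpp}
\end{equation}
The choice $\beta_k=1$ gives EM.

\begin{proposition}
\label{same}
Let $\theta^k>0$ and $0<\beta_k<1$. Up to an additive constant, the function
maximized in (\ref{kpp}) is
\begin{equation}
G_k(\theta)=(1-\beta_k)\sum_jy_j\log(P\theta)_j
+\beta_k\sum_iM_i(\theta^k)\log\theta_i-|\theta|,
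\label{G}
\end{equation}
and $G_k$ is a Poisson objective.
\end{proposition}

\pf Expanding the logarithm in $I_y$ gives
\[
I_y(\theta^k,\theta)=\sum_iM_i(\theta^k)\log\frac{\theta^k_i}{\theta_i}
+\sum_jy_j\log\frac{(P\theta)_j}{(P\theta^k)_j},
\]
which yields (\ref{G}). The matrix of $G_k$ is $P$ stacked on the identity. Its
weights $(1-\beta_k)y$ and $\beta_kM(\theta^k)$ are positive and sum to one.
\qed

A projection pair for $G_k$ costs one for $l_y$ and $O(p)$ further operations.

\section{Explicit computation of the proximal step}
\label{inner}

In this section $F$ is an arbitrary Poisson objective, and $P,y,R,M$ refer to
$F$. We fix a maximizer $x^*$ and write $F^*=F(x^*)$. We also use
\[
K(x,\zeta)=\sum_i\Bigl(x_i\log\frac{x_i}{\zeta_i}-x_i+\zeta_i\Bigr).
\]

\subsection{The procedure}

\begin{procedure}
\label{proc}
The input consists of $F$, a point $\bar\theta>0$ and an integer $r\ge1$.

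Step 0. (Parameters) Set
\[
L=\lceil\log_2(pr)\rceil+4,\quad T=1000L,\quad n=rT,\quad
\eta=\frac1{20T},\quad \rho=\frac1{pn},
\]
\[
a_t=\eta(t+T),\quad A_t=\frac\eta2(t+T)(t+T+1),\quad
\tau_t=\frac{a_t}{A_t}=\frac2{t+T+1}.
\]

Step 1. (Averaged EM) Set $b^0=\max\{\bar\theta/|\bar\theta|,\,1/(pr)\}$ and
$b^{\nu+1}=M(b^\nu)$. Put $x^0=\zeta^0=L^{-1}\sum_{\nu=0}^{L-1}b^\nu$.

Step 2. With $g^t=\nabla F(x^t)=R(x^t)-1$, compute for $t=1,\dots,n$
\begin{align*}
z^t&=\zeta^{t-1}\exp(a_tg^{t-1}),\\
x^t&=(1-\tau_t)x^{t-1}+\tau_tz^t,\\
\zeta^t&=\max\{\zeta^{t-1}\exp(a_tg^t),\ \rho\}.
\end{align*}

Step 3. Return whichever of $x^n$ and $\bar\theta$ has the larger value of $F$.
\end{procedure}

The procedure uses at most $n+L+1\le1002\,rL$ projection pairs. We shall use
without comment that
\[
A_t=A_{t-1}+a_t,\quad a_t=a_{t-1}+\eta,\quad a_0=\tfrac1{20},\quad
\eta\le\tfrac1{80000},\quad \tau_t\le\tfrac1{2000}.
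\]

\subsection{Estimates along the iteration}

The first lemma is a version of the known bound for averaged EM iterates
\cite{Zhao}.

\begin{lemma}
\label{start}
The point $x^0$ satisfies $x^0\ge\rho$, $R(x^0)\le2$, $F(x^0)\ge F(b^0)$, and
\[
F^*-F(x^0)\le2,\qquad K(x^*,x^0)\le\log(prL)+1.
\]
\end{lemma}

\pf We have $x^0\ge b^0/L\ge1/(prL)\ge\rho$. Also $|x^0|\le2$, because
$|b^0|\le2$ and $|b^\nu|=1$ for $\nu\geq1$. The arithmetic-geometric mean
inequality and H\"older's inequality give
\[
R_i(x^0)\le\sum_jy_jP_{ji}\prod_{\nu<L}(Pb^\nu)_j^{-1/L}
\le\prod_{\nu<L}R_i(b^\nu)^{1/L}
=\Bigl(\frac{b^L_i}{b^0_i}\Bigr)^{1/L}\le(pr)^{1/L}\le2 .
\]
Monotonicity of EM and concavity give $F(x^0)\ge F(b^0)$. By concavity again,
\[
F^*-F(x^0)\le\langle R(x^0)-1,x^*-x^0\rangle
=\langle R(x^0),x^*\rangle-2+|x^0|\le2.
\]
The bound on $K$ follows from $|x^*|=1$, $x^0\ge1/(prL)$ and $|x^0|\le2$. \qed

Call a time $t\in\{1,\dots,n\}$ {\it regular} if
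\begin{equation}
a_\nu g^\nu\le\tfrac1{10}\qquad\text{for all }0\le\nu<t.
\label{regular}
\end{equation}
We first study regular times and then show that all times are regular. Put
$s^\nu=a_\nu(g^\nu-g^{\nu-1})$. At a given time $t$, put
\[
\mu=a_tg^{t-1},\qquad u=Px^{t-1},\qquad
H_i=a_t\tau_t\sum_j\frac{y_jP_{ji}\,(Pz^t)_j}{u_j^2}>0.
\]
The number $H_i$ measures the curvature met by pixel $i$. The next lemma says
that it can be large only if the gradient at that pixel is already strongly
negative.

\begin{lemma}
\label{curv}
Let $t$ be regular. Then, for $1\le\nu\le t$,
\begin{equation}
s^\nu\le7\eta,\qquad a_\nu g^\nu\le a_{\nu-1}g^{\nu-1}+10\eta.
\label{slow}
\end{equation}
Moreover, every pixel $i$ satisfies at least one of the following:
\begin{itemize}
\item[(i)] $H_i\le0.95$;
\item[(ii)] $\mu_i<-3/4$ and $H_i\le1.26\,|\mu_i|$.
\end{itemize}
\end{lemma}

\pf For $\nu<t$, (\ref{regular}) and $a_\nu\ge1/20$ give $g^\nu\le2$ and
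$R(x^\nu)\le3$. Let $1\le\nu\le t$. Since $x^\nu\ge(1-\tau_\nu)x^{\nu-1}$ and
$P\ge0$, we have $R(x^\nu)\le R(x^{\nu-1})/(1-\tau_\nu)$. Hence
\[
s^\nu\le\frac{3a_\nu\tau_\nu}{1-\tau_\nu}
=6\eta\,\frac{\nu+T}{\nu+T-1}\le7\eta .
\]
As $a_\nu g^\nu-a_{\nu-1}g^{\nu-1}=s^\nu+\eta g^{\nu-1}$, this proves
(\ref{slow}).

If $t=1$, then $z^1\le2x^0$, so $H_i\le2a_1\tau_1R_i(x^0)\le8\eta$ and (i)
holds. Let $t\ge2$. From $\zeta^{t-2}\ge\rho$ and (\ref{regular}) we get
$\zeta^{t-1}\le e^{1/10}\zeta^{t-2}$. Therefore
\begin{equation}
\frac{z^t}{z^{t-1}}=\frac{\zeta^{t-1}}{\zeta^{t-2}}
\exp\bigl(s^{t-1}+\eta g^{t-1}\bigr)\le e^{1/10+9\eta}\le1.11.
\label{growth}
\end{equation}
Put $\hat u=(1-\tau_{t-1})Px^{t-2}=u-\tau_{t-1}Pz^{t-1}$. Then $0<\hat u\le u$,
and
\[
\frac{R_i(x^{t-2})}{1-\tau_{t-1}}-R_i(x^{t-1})
=\sum_jy_jP_{ji}\Bigl(\frac1{\hat u_j}-\frac1{u_j}\Bigr)
\ge\tau_{t-1}\sum_j\frac{y_jP_{ji}(Pz^{t-1})_j}{u_j^2}.
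\]
Combining this with (\ref{growth}) and $\tau_t\le\tau_{t-1}$, we obtain
\[
H_i\le1.11\Bigl(a_tg_i^{t-2}
+\frac{a_t\tau_{t-1}}{1-\tau_{t-1}}R_i(x^{t-2})-\mu_i\Bigr).
\]
The first term in parentheses equals $(a_{t-2}+2\eta)g_i^{t-2}$ and is at most
$1/10+4\eta$. The second is at most $6\eta(t+T)/(t+T-2)\le7\eta$. Thus
\[
H_i\le1.11\,(0.101-\mu_i).
\]
This gives (i) when $\mu_i\ge-3/4$, and (ii) when $\mu_i<-3/4$. \qed

We measure progress by
\[
E_t=A_t\bigl(F^*-F(x^t)\bigr)+K(x^*,\zeta^t).
\]

\begin{lemma}
\label{energy}
If $t$ is regular, then $E_t\le E_{t-1}+\sum_i(\rho-x_i^*)_+$.
\end{lemma}

\pf Write $a,\tau,z,s$ for $a_t,\tau_t,z^t,s^t$. Put
\[
v=Px^t,\qquad \xi_j=\frac{u_j}{v_j}-1,\qquad S=\sum_jy_j\xi_j^2,\qquad
\phi(c)=e^c-1-c.
\]

We begin with the likelihood term. Direct computation gives
\[
F(x^t)-F(x^{t-1})=\langle g^t,x^t-x^{t-1}\rangle
+\sum_jy_j\bigl(\xi_j-\log(1+\xi_j)\bigr).
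\]
Since $v\geq(1-\tau)u$, we have $1+\xi_j\le1/(1-\tau)$. Hence
\[
\xi_j-\log(1+\xi_j)=\int_0^{\xi_j}\frac{c\,dc}{1+c}\ge\frac{1-\tau}2\,\xi_j^2 .
\]
Now use the identities $A_{t-1}(x^t-x^{t-1})=a(z-x^t)$ and
$A_{t-1}=(1-\tau)A_t$, together with the concavity bound
$F^*-F(x^t)\le\langle g^t,x^*-x^t\rangle$. They give
\begin{equation}
A_t\bigl(F^*-F(x^t)\bigr)-A_{t-1}\bigl(F^*-F(x^{t-1})\bigr)
\le a\langle g^t,x^*-z\rangle-0.499\,A_tS .
\label{part1}
\end{equation}

We turn to the divergence term. Let $\tilde\zeta=\zeta^{t-1}\exp(ag^t)$. Since
$ag^t=\mu+s$, we have $\zeta^{t-1}=ze^{-\mu}$ and $\tilde\zeta=ze^s$. Therefore
\begin{align}
K(x^*,\tilde\zeta)-K(x^*,\zeta^{t-1})
&=-a\langle g^t,x^*\rangle+\sum_iz_i(e^{s_i}-e^{-\mu_i})\nonumber\\
&=-a\langle g^t,x^*-z\rangle+\sum_iz_i\bigl(\phi(s_i)-\phi(-\mu_i)\bigr).
\label{part2}
\end{align}
Raising a coordinate $\tilde\zeta_i<\rho$ to $\rho$ changes $K$ by
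\[
\rho-\tilde\zeta_i-x_i^*\log(\rho/\tilde\zeta_i)
\le(\rho-\tilde\zeta_i)(1-x_i^*/\rho)\le(\rho-x_i^*)_+ .
\]
In view of (\ref{part1}) and (\ref{part2}), it remains to prove
\begin{equation}
\sum_iz_i\bigl(\phi(s_i)-\phi(-\mu_i)\bigr)\le0.499\,A_tS.
\label{goal}
\end{equation}

We have $s_i=a\sum_jy_jP_{ji}\xi_j/u_j$. The inequality
$v_j-u_j\le\tau(Pz)_j$ implies $\xi_j\ge-\tau(Pz)_j/u_j$. Together with
(\ref{slow}), this gives
\begin{equation}
-H_i\le s_i\le7\eta.
\label{range}
\end{equation}
By the Cauchy--Schwarz inequality and $a/\tau=A_t$,
\[
s_i^2\le A_tH_i\sum_j\frac{y_jP_{ji}\,\xi_j^2}{(Pz)_j}.
\]
Multiplying by $z_i/H_i$ and summing over $i$, we obtain
\begin{equation}
\sum_i\frac{z_is_i^2}{H_i}\le A_tS.
\label{cs}
\end{equation}

The function $\phi(c)/c^2=\int_0^1(1-h)e^{hc}\,dh$ is increasing on
$\mathbb R$. If pixel $i$ satisfies (i) of Lemma \ref{curv}, then
\[
\phi(s_i)-\phi(-\mu_i)\le\phi(s_i)\le\tfrac12e^{7\eta}s_i^2
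\le0.48\,s_i^2/H_i .
\]
Suppose instead that it satisfies (ii), and put $c=-\mu_i>3/4$. Since
$\phi(-0.945)<0.34<0.36<\phi(0.75)$, the same monotonicity gives
\[
\frac{\phi(-1.26c)}{c^2}\le\frac{\phi(-0.945)}{0.75^2}
<\frac{\phi(0.75)}{0.75^2}\le\frac{\phi(c)}{c^2}.
\]
Also $\phi(7\eta)\le\phi(c)$. By (\ref{range}) we have
$s_i\in[-1.26c,7\eta]$, so convexity of $\phi$ gives $\phi(s_i)\le\phi(c)$.
Such a pixel thus contributes a non-positive term to (\ref{goal}). Summing over
the remaining pixels and using (\ref{cs}) proves (\ref{goal}). \qed

By (\ref{slow}), the scaled gradient rises slowly. Before it could exceed
$1/10$ at some pixel, it would have made $\zeta$ grow at that pixel for a long
time. Lemma \ref{energy} rules this out, as we now show.

\begin{lemma}
\label{reg}
Every $t\in\{1,\dots,n\}$ is regular and satisfies $E_t\le54L$.
\end{lemma}

\pf Time $1$ is regular because $a_0g^0\le1/20$ by Lemma \ref{start}. Let $t$
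be regular, so that all earlier times are regular too. We have
$A_0=(T+1)/40\le26L$ and $np\rho=1$. Lemmas \ref{start} and \ref{energy} then
give
\[
E_t\le E_0+1\le52L+\log(prL)+2\le54L .
\]
By the log-sum inequality and $|x^*|=1$,
\[
K(x^*,\zeta^t)\ge|\zeta^t|-1-\log|\zeta^t|\ge|\zeta^t|/2-\log2 .
\]
Hence $|\zeta^t|\le110L$.

Suppose that $a_tg_i^t>1/10$ for some $i$. By (\ref{slow}),
\[
a_\nu g_i^\nu>\tfrac1{10}-10\eta(t-\nu),\qquad0\le\nu\le t.
\]
Put $J=100L$, so that $10\eta J=1/20$. Taking $\nu=0$ shows that $t>J$.
Furthermore $a_\nu g_i^\nu>1/20$ for $t-J<\nu\le t$, and so
\[
\zeta_i^t\ge\zeta_i^{t-J}e^{J/20}\ge\rho\,e^{5L}.
\]
Since $1/\rho=prT\le2^{L-4}\cdot1000L$, it follows that
$e^{5L}\le6875\,L^22^L$. This is false for every $L\ge4$. Thus
$a_tg^t\le1/10$, and the induction continues. \qed

\subsection{Accuracy of the procedure}

\begin{theorem}
\label{solver}
For every Poisson objective $F$, every $\bar\theta>0$ and every $r\geq1$,
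Procedure \ref{proc} returns a point $\hat\theta>0$ such that
$F(\hat\theta)\ge F(\bar\theta)$ and
\begin{equation}
F^*-F(\hat\theta)\le\frac3{r^2}.
\label{abs}
\end{equation}
If $x^*\ge\rho$, then also
\begin{equation}
F^*-F(\hat\theta)\le\frac{2\bigl(F^*-F(x^0)\bigr)+K(x^*,x^0)}{r^2}.
\label{rel}
\end{equation}
\end{theorem}

\pf Step 3 gives $F(\hat\theta)\ge F(\bar\theta)$ and
$F^*-F(\hat\theta)\le E_n/A_n$. Moreover $A_n\ge\eta n^2/2=25Lr^2$, so
(\ref{abs}) follows from Lemma \ref{reg}. If $x^*\ge\rho$, Lemmas \ref{energy}
and \ref{reg} give $E_n\le E_0$. Then (\ref{rel}) follows from $A_0\le26L$.
\qed

\section{Convergence of the explicit KPP algorithm}
\label{conv}

We return to the likelihood $l_y$ and use Procedure \ref{proc} in place of the
maximization in (\ref{kpp}). As in Rockafellar's inexact proximal method
\cite{Rock}, the accuracy of the step increases as the relaxation decreases.

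\begin{algorithm}
\label{alg}
Step 0. (Initialization) Choose $\theta^0>0$ and relaxation parameters
$\beta_k\in(0,1/2]$. Set $k=0$.

Step 1. Form $G_k$ as in (\ref{G}) and set $r_k=\lceil\beta_k^{-1/2}\rceil$.

Step 2. Run Procedure \ref{proc} on $G_k$ with $r=r_k$, starting from
$\theta^k$. Run it once more, starting from the point just returned. Call the
result $\theta^{k+1}$.

Step 3. Increase $k$ by one and return to Step 1.
\end{algorithm}

Iteration $k$ uses $O(\beta_k^{-1/2}\log(p/\beta_k))$ projection pairs, with an
absolute constant.

\subsection{Monotonicity}

The explicit steps satisfy the same ascent inequality as the exact ones
\cite[Proposition 2]{CH}.

\begin{proposition}
\label{mono}
Every $\theta>0$ with $G_k(\theta)\ge G_k(\theta^k)$ satisfies
\[
l_y(\theta)-l_y(\theta^k)\ge\beta_kI_y(\theta^k,\theta)\ge0.
\]
In particular this holds for $\theta=\theta^{k+1}$.
\end{proposition}

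\pf The inequality follows from Proposition \ref{same} and
$I_y(\theta^k,\theta^k)=0$. Theorem \ref{solver} gives
$G_k(\theta^{k+1})\ge G_k(\theta^k)$. \qed

\subsection{Global convergence}

Write $\Delta_k(\theta)=\max G_k-G_k(\theta)$, and let $\Theta^*$ be the set of
maximizers of $l_y$.

\begin{lemma}
\label{transfer}
For every $\theta>0$, we have $l_y^*-l_y(\theta)\le4\Delta_k(\theta)+5\beta_k$.
\end{lemma}

\pf Write $G_k=(1-\beta_k)l_y+\beta_kQ$, where
$Q(\theta)=\sum_iM_i(\theta^k)\log\theta_i-|\theta|$. Take
$\theta^*\in\Theta^*$ and put $\theta'=(\theta+\theta^*)/2$. Concavity gives
$l_y(\theta')-l_y(\theta)\ge(l_y^*-l_y(\theta))/2$. Since $\theta'\ge\theta/2$
and $|\theta'|\le|\theta|+1/2$, we also have
$Q(\theta')-Q(\theta)\ge-\log2-1/2\geq-1.2$. As $\beta_k\le1/2$,
\[
\Delta_k(\theta)\ge G_k(\theta')-G_k(\theta)
\ge\tfrac14\bigl(l_y^*-l_y(\theta)\bigr)-1.2\,\beta_k ,
\]
which proves the lemma. \qed

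\begin{theorem}
\label{global}
For every Poisson objective $l_y$, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}
l_y^*-l_y(\theta^{k+1})\le17\beta_k,\qquad k\ge0.
\label{main}
\end{equation}
With $\beta_k=4^{-k-1}$, they reach $l_y^*-l_y(\theta^k)\le\epsilon$, for any
$\epsilon\in(0,1/2]$, after a total of
\[
O\bigl(\epsilon^{-1/2}\log(p/\epsilon)\bigr)
\]
projection pairs, where the constant is absolute. Finally, for any relaxation
sequence, ${\rm dist}(\theta^{k+1},\Theta^*)\le C\sqrt{\beta_k}$, where $C$
depends only on $P$ and $y$.
\end{theorem}

\pf Theorem \ref{solver} gives $\Delta_k(\theta^{k+1})\le3/r_k^2\le3\beta_k$,
and Lemma \ref{transfer} then yields (\ref{main}).

If $\beta_k=4^{-k-1}$, it suffices to stop at the first $k$ for which
$r_k=2^{k+1}\ge(17/\epsilon)^{1/2}$. The work up to that point is
$O\bigl(\sum_{j\le k}r_j\log(pr_j)\bigr)=O(r_k\log(pr_k))$, as claimed.

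For the last assertion, fix $\theta^*\in\Theta^*$. Optimality gives
$R(\theta^*)\le1$. With $q_j=(P\theta)_j/(P\theta^*)_j$, we have
\[
l_y^*-l_y(\theta)=\sum_jy_j(q_j-1-\log q_j)+\langle1-R(\theta^*),\theta\rangle,
\]
and all the terms are non-negative. Hence $\Theta^*$ is the set of
$\theta\ge0$ that solve the linear equations $P\theta=P\theta^*$ and
$\langle1-R(\theta^*),\theta\rangle=0$. On the compact set
$\{l_y\ge l_y^*-17/2\}$, the residual of these equations is at most a constant
times $(l_y^*-l_y(\theta))^{1/2}$. By Hoffman's theorem \cite{Hoff}, the
distance from a point to a non-empty polyhedron is at most a constant times the
violation of its defining constraints. The assertion now follows from
(\ref{main}). \qed

In particular, if $\beta_k^{1/k}\to0$, the distance to $\Theta^*$ decreases
faster than any geometric sequence, even when the maximizers are not unique or
have zero pixels.

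\subsection{Superlinear convergence}

We now assume, as in \cite[Section 6]{CH}, that the solutions are positive. The
conclusion of \cite[Theorem 2]{CH} then holds for the explicit steps and for
every sequence $\beta_k\to0$. We do not assume that the penalty has a positive
definite Hessian. Indeed it does not, since $I_y(\theta,c\theta)=0$ for all
$c>0$.

\begin{theorem}
\label{super}
Assume that every maximizer of $l_y$ has positive coordinates. Then the
maximizer $\theta_{ML}$ is unique. There are constants $\bar\beta>0$ and $C$,
depending only on $P$ and $y$, such that Algorithm \ref{alg} satisfies
\[
\|\theta^{k+1}-\theta_{ML}\|\le C\beta_k\|\theta^k-\theta_{ML}\|
\]
whenever $k\geq1$ and $\beta_{k-1},\beta_k\le\bar\beta$. In particular, the
convergence is superlinear if $\beta_k\to0$.
\end{theorem}

\pf Let $\theta_{ML}$ be a maximizer. It is positive, so $R(\theta_{ML})=1$.
Suppose that $Pd=0$ for some $d\ne0$. Then
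$\sum_id_i=\langle R(\theta_{ML}),d\rangle=0$, so $l_y$ is constant along the
line through $\theta_{ML}$ with direction $d$. This line meets the boundary of
the orthant, contrary to the hypothesis. Hence $P$ is injective,
$\nabla^2l_y$ is negative definite on the open orthant, and $\theta_{ML}$ is
unique.

Let $V$ be a closed ball centered at $\theta_{ML}$ on which all coordinates are
at least some $c_0>0$. Let the eigenvalues of $-\nabla^2l_y$ on $V$ lie in
$[\lambda,\Lambda]$, with $\lambda>0$. Then
\begin{equation}
\frac\lambda2\|\theta-\theta_{ML}\|^2\le l_y^*-l_y(\theta)
\le\frac\Lambda2\|\theta-\theta_{ML}\|^2,\qquad\theta\in V.
\label{quad}
\end{equation}
Choose $\bar\beta\le c_0^2$ so small that
$\{l_y\ge l_y^*-17\bar\beta\}\subset V$. Let
$\beta_{k-1},\beta_k\le\bar\beta$, and put $e_k=\|\theta^k-\theta_{ML}\|$. By
(\ref{main}) and Proposition \ref{mono},
\[
U:=\{\theta>0:\ G_k(\theta)\ge G_k(\theta^k)\}
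\subset\{l_y\ge l_y(\theta^k)\}\subset V .
\]

Let $\theta^+$ be the maximizer of $G_k$, that is, the exact KPP step. It is
positive by (\ref{G}), so it lies in $U$. The function $G_k$ is
$(\lambda/2)$-strongly concave on $V$. Thus, for $x\in U$,
\begin{equation}
\|x-\theta^+\|^2\le\frac4\lambda\Delta_k(x),\qquad
K(\theta^+,x)\le\sum_i\frac{(\theta_i^+-x_i)^2}{x_i}
\le\frac4{\lambda c_0}\Delta_k(x).
\label{loc}
\end{equation}

Consider a call of Procedure \ref{proc} on $G_k$ from a point
$\bar\theta\in U$. By (\ref{scale}) applied to $G_k$, the point
$\bar\theta/|\bar\theta|$ lies in $U$. Since
$\rho\le1/(pr_k)\le\sqrt{\beta_k}\le c_0$, we have
$b^0=\bar\theta/|\bar\theta|$ and $\theta^+\ge\rho$. Lemma \ref{start} gives
$\Delta_k(x^0)\le\Delta_k(\bar\theta)$, so $x^0\in U$. By (\ref{rel}) and
(\ref{loc}), the returned point $\hat\theta\in U$ satisfies
\[
\Delta_k(\hat\theta)\le C_1\beta_k\Delta_k(\bar\theta),\qquad
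C_1=2+\frac4{\lambda c_0}.
\]
Proposition \ref{same} and (\ref{quad}) give
$\Delta_k(\theta^k)\le l_y^*-l_y(\theta^k)\le\Lambda e_k^2/2$. After the two
calls we therefore have
$\Delta_k(\theta^{k+1})\le C_1^2\beta_k^2\Lambda e_k^2/2$, and (\ref{loc})
yields
\begin{equation}
\|\theta^{k+1}-\theta^+\|\le C_1\sqrt{2\Lambda/\lambda}\;\beta_ke_k.
\label{near}
\end{equation}

It remains to locate $\theta^+$. Its optimality condition is
\[
(1-\beta_k)\nabla l_y(\theta^+)
=\beta_k\,\frac{\theta^+-M(\theta^k)}{\theta^+}.
\]
Both $\theta^+$ and $M(\theta^k)$ have likelihood at least $l_y(\theta^k)$. By
(\ref{quad}), both are within $\sqrt{\Lambda/\lambda}\,e_k$ of $\theta_{ML}$.
Hence
\[
\lambda\|\theta^+-\theta_{ML}\|\le\|\nabla l_y(\theta^+)\|
\le\frac4{c_0}\sqrt{\Lambda/\lambda}\;\beta_ke_k .
\]
Together with (\ref{near}), this proves the theorem. \qed

\section{Comparison with EM}
\label{comp}

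\subsection{A slow instance for EM}

The following elementary example shows that the gain in Theorem \ref{global}
does not come from a loose analysis of EM.

\begin{proposition}
For every $k\ge1$ there is a problem with $p=2$ on which EM, started from
$(1/2,1/2)$, satisfies $l_y^*-l_y(\theta^k)\ge1/(2e(k+1))$.
\end{proposition}

\pf Take a single row $P=(1,\,1-d)$ with $y=1$ and $d=1/(k+1)$. The maximizer
is $(1,0)$. EM gives $|\theta^k|=1$ and
$\theta_2^k/\theta_1^k=(1-d)^k\ge1/e$. Hence
\[
l_y^*-l_y(\theta^k)=-\log(1-d\,\theta_2^k)\ge d\,\theta_2^k\ge\frac d{2e},
\]
as claimed. \qed

\subsection{Discussion}

In the worst case, then, EM needs order $\epsilon^{-1}$ projection pairs, while
Algorithm \ref{alg} needs $O(\epsilon^{-1/2}\log(p/\epsilon))$. For a fixed
accuracy in the full log-likelihood of $N$ counts, the guaranteed work drops
from $O(N\log p)$ to $O(\sqrt N\log(pN))$. The saving comes from Theorem
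\ref{solver}, which can also be applied directly to $l_y$ when only the
worst-case bound is wanted.

The results have limitations. They use the non-negativity of $P$ and the form
(\ref{lik}), so they concern Poisson and mixture likelihoods rather than all
the smooth models admitted in \cite{CH}. As in \cite{CH}, superlinear
convergence refers to the proximal iterations, whose cost grows as $\beta_k$
decreases. The constants in Procedure \ref{proc} were chosen to keep the proof
short. They are large, and we make no claim about performance at moderate
accuracy. We have not proved that the exponent $1/2$ is optimal among all
methods based on projections.

\section{Conclusions}

For Poisson and mixture likelihoods, the superlinear convergence theorem for
Kullback proximal algorithms does not require exact maximization. A step with
relaxation $\beta$ can be carried out with $O(\beta^{-1/2}\log(p/\beta))$ closed
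form updates, and it leaves a likelihood error of at most $17\beta$ per count
on every instance. This gives a monotone algorithm whose worst-case work is, up
to a logarithm, the square root of that of EM, uniformly over the system matrix
and the data.

\end{document}
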